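# LEARNING DETERMINISTIC CONCEPTS FROM PARTIAL VECTORS. A THRESHOLD AT ONE QUARTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample size for learning a concept is studied when each feature of each example is observed independently with a fixed probability $\mu$. Under the uniform distribution on $\{0,1\}^t$, it is shown that $\max(2/\sqrt\mu,1/\mu)^{t+o(t)}$ examples are necessary and sufficient for the class of all deterministic concepts. For an arbitrary known distribution and $K$ unknown Boolean values, each at a point of mass at least $\tau$, the worst-case sample size for exact identification is found up to a factor of order $\log^2K$. It is $\tau^{-2}$ for $\mu\ge1/4$ and $\tau^{-2}K^{\log_2(1/\mu)-2}$ for $\mu\le1/4$. Both upper bounds are attained by maximum likelihood, and follow from a determinant inequality and the reverse Minkowski theorem. The same threshold is obtained, with a polynomial algorithm, for an unknown population of a known number of equally likely objects.

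## 1. Introduction

Probabilistic concepts were studied by Kearns and Schapire [8] and by Alvarez, Benczúr, Castillo and Sarabia [1]. The model and the likelihood in [1] allow examples with unspecified features, but the sample size is bounded there only for total vectors. That bound is linear in $|\Omega_0|+|\Omega_1|$, where $\Omega_0$ and $\Omega_1$ are the sets of points with unknown deterministic and unknown probabilistic values.

In this paper we examine what becomes of the bound when features are erased at random. Linearity is lost, and the two kinds of points cease to have the same cost. Let $\mu\in(0,1)$ be the probability that a feature is observed, and put

$$\beta=\max\{0,\log_2(1/\mu)-2\},\qquad b=\max\{2/\sqrt\mu,\ 1/\mu\}.$$

Both formulas change at $\mu=1/4$. For fixed $\mu$ and level $1/4$ we prove the following.

(i) Suppose that the distribution is known and that the only unknown values are $K$ deterministic ones, at points of mass at least $\tau$. Their identification takes $K^\beta/\tau^2$ examples in the worst case, up to a factor of order $\log^2K$ (Theorem 2).

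(ii) An unknown population of $M$ equally likely objects, with $M$ known, is identified in polynomial time from $O(M^{2+\beta}\log(2tM))$ examples. The exponent is optimal for $t\ge M$ (Theorem 3).

(iii) Under the uniform distribution, the class of all deterministic concepts takes $b^{t+o(t)}$ examples, whether we ask for identification or only for accuracy $1/4$ (Theorem 4). Probabilistic concepts, at accuracy of order $1/t$, take exponentially more.

The closest earlier work concerns lossy population recovery: Dvir, Rao, Wigderson and Yehudayoff [6], Wigderson and Yehudayoff [14], and Moitra and Saks [11]. Polyanskiy, Suresh and Wu [12] showed that estimating the atoms of an arbitrary distribution to within $\tau$ takes $\tau^{-2\max\{1,(1-\mu)/\mu\}}$ examples, up to logarithms; see also De, O'Donnell and Servedio [5]. Rounding these estimates gives the best polynomial bounds we know for (i) and (ii). We lower their exponent for every $\mu<1/2$. At $\mu=1/4$, for instance, $M^6$ becomes $M^2$.

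For (iii), the usual estimation of Fourier coefficients gives the base $1+1/\mu$, which exceeds $b$ for every $\mu<1$. The use of parities for lower bounds appears, for attribute noise, in Bshouty, Jackson and Tamon [4]. Kou, Wang and Meka [9] treat halfspaces in our observation model.

## 2. Learning from partial vectors

Let $\Omega=\{0,1\}^t$ and $\Omega^*=\{0,1,*\}^t$. A concept is a function $p:\Omega\to[0,1]$. To produce an example, $x$ is drawn from a distribution $m$ and is labelled $+$ with probability $p(x)$, and $-$ otherwise. Each coordinate is then replaced by $*$ with probability $1-\mu$, independently of everything else. The learner knows $\mu$ and receives $n$ independent examples.

For $z\in\Omega^*$ with $s$ stars, let $C_z\subset\Omega$ be the set of its completions and let $w(z)=\mu^{t-s}(1-\mu)^s$. Write $f[z]=\sum_{x\in C_z}f(x)$. The law of an example is

$$P_p(z,+)=w(z)\,(mp)[z],\qquad P_p(z,-)=w(z)\,(m(1-p))[z].$$

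As in [1], an output $q:\Omega\to[0,1]$ is judged by

$$L_1(q)=m\{x:|p(x)-q(x)|>\delta\}\quad\text{or}\quad L_2(q)=\sum_x m(x)(p(x)-q(x))^2 .$$

**Definition 1.** An algorithm *learns* a class with parameters $(\varepsilon,\delta,\alpha)$ if $\Pr[L_1(q)\le\varepsilon]\ge1-\alpha$ for every $p$ in the class. It *identifies* the class at level $\alpha$ if $\Pr[q=p]\ge1-\alpha$ for every such $p$. A *deterministic class on $\Omega_0$* consists of all concepts with values $0$ or $1$ on $\Omega_0$ and prescribed values in $[0,1]$ elsewhere.

In all lower bounds the algorithm may be randomized and may know $m$.

For a strictly positive distribution $m$ we introduce the positive definite quadratic form

$$J_m(f)=\sum_{z\in\Omega^*}w(z)\frac{f[z]^2}{m[z]}. \tag{1}$$

This is the mean square of the conditional expectation of $f/m$ given the observed coordinates. By Jensen's inequality it is nondecreasing in $\mu$.

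The form controls the Hellinger distance $H^2(p,q)=\sum(\sqrt{P_p}-\sqrt{P_q})^2$. Let $m$ be arbitrary, let $\tilde m=(m+2^{-t})/2$, and put $f=m(q-p)$. When $m[z]>0$, each of the two labels contributes at least $w(z)f[z]^2/(4m[z])$ to $H^2$. When $m[z]=0$, also $f[z]=0$. Since $m\le2\tilde m$, we get

$$H^2(p,q)\ge\tfrac14J_{\tilde m}\big(m(q-p)\big). \tag{2}$$

## 3. Learning algorithms

We describe one algorithm for a known distribution and one for a finite population.

### 3.1. Maximum likelihood

Let $m$ be known, as it is in the likelihood equations of [1]. Consider a deterministic class on $\Omega_0$, where $|\Omega_0|=K$ and $m>0$ on $\Omega_0$. If $n_z^{\pm}$ counts the examples $(z,\pm)$, the algorithm returns a member $q$ of the class that maximizes

$$V(q)=\prod_z(mq)[z]^{\,n_z^+}\,(m(1-q))[z]^{\,n_z^-}.$$

Markov's inequality for $\sqrt{V(q)/V(p)}$, together with (2), gives

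$$\Pr[V(q)\ge V(p)]\le\big(1-\tfrac12H^2(p,q)\big)^n\le\exp\Big(-\frac n8J_{\tilde m}(m(q-p))\Big). \tag{3}$$

For Poissonian sampling with mean size $n$, the middle term becomes $\exp(-nH^2/2)$ and the last bound is unchanged.

As $q\neq p$ varies, the functions $m(q-p)$ are distinct nonzero points of the lattice

$$\Lambda_m=\{f:\ f(x)\in m(x)\mathbb Z\text{ on }\Omega_0,\ f=0\text{ elsewhere}\}.$$

Let $Q$ be a positive definite form on the real span of a lattice $\Lambda$. For a subgroup $W\subset\Lambda$, denote by $\det_WQ$ the Gram determinant of a basis of $W$, with value $1$ if $W=0$. Put

$$\sigma(\Lambda,Q)=\inf_{0\ne W\subset\Lambda}(\det\nolimits_WQ)^{1/\operatorname{rank}W}.$$

This quantity is monotone in $Q$. It is homogeneous of degree one in $Q$ and of degree two in $\Lambda$. We use the reverse Minkowski theorem in the following form.

**Theorem 1** (Regev and Stephens-Davidowitz [13]). *If $\Lambda$ has rank $K$ and $\sigma(\Lambda,Q)\ge\sigma>0$, then*

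$$\sum_{f\in\Lambda\setminus\{0\}}\exp\big(-100\pi(\log_2K+2)^2\,Q(f)/\sigma\big)\le\tfrac12 .$$

Subgroups of rank one show that $Q(f)\ge\sigma$ for each term of this sum. Hence, summing (3) over $q$, we see that maximum likelihood identifies the class at level $\alpha$ as soon as

$$n\ge\frac{G(K,\alpha)}{\sigma(\Lambda_m,J_{\tilde m})},\qquad G(K,\alpha)=800\pi(\log_2K+2)^2+8\ln\frac1\alpha . \tag{4}$$

The denominator is estimated in Section 4.

### 3.2. Rounding for a finite population

Now let the examples be drawn uniformly, with replacement, from $M$ labelled objects. The number $M$ is known and the objects are not. Several objects may share a feature vector, even with different labels. Identifying the population, as a multiset, therefore gives both $m$ and a possibly probabilistic $p$ on the support of $m$.

We extend the features one at a time, as in [6], and round moments, as Krishnamurthy, Mazumdar, McGregor and Pal [10] do for other mixtures. The exponent comes from the fact that the rounding tolerance doubles with each degree.

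Fix a label, and let $F(x)$ be the number of objects with that label and with features $x$. For $S\subset\{1,\dots,t\}$ put $x^S=\prod_{i\in S}x_i$ and $\chi_S(x)=\prod_{i\in S}(1-2x_i)$. Set $\chi_S(z)=0$ when $z$ has a star in $S$. The moments $F_S=\sum_xF(x)x^S$ are integers, and

$$\sum_xF(x)\chi_S(x)=\sum_{T\subset S}(-2)^{|T|}F_T. \tag{5}$$

Suppose that $F_T$ is known for all proper subsets $T$ of $S$, and let $s=|S|$. An estimate of (5) with error below $2^{s-1}$ then determines $F_S$.

We estimate (5) by the sample mean of the variable that equals $M\mu^{-s}\chi_S(z)$ on examples with the chosen label and $0$ on the others. This variable is unbiased. Its modulus is at most $M\mu^{-s}$ and its second moment is at most $M^2\mu^{-s}$. If $2^s\le2M$, Bernstein's inequality bounds the probability of an error of $2^{s-1}$ or more by

$$2\exp\Big(-\frac{n(4\mu)^s}{16M^2}\Big)\le2\exp\Big(-\frac n{4(2M)^{2+\beta}}\Big). \tag{6}$$

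The moments to be used are chosen by a standard construction (see [2]). For $D\subset\{0,1\}^j$, let $D_0,D_1\subset\{0,1\}^{j-1}$ be its sections along the last coordinate. Define

$$\mathcal S(D)=\mathcal S(D_0\cup D_1)\cup\{S\cup\{j\}:S\in\mathcal S(D_0\cap D_1)\},$$

with $\mathcal S(\emptyset)=\emptyset$, and with $\mathcal S(D)=\{\emptyset\}$ for nonempty $D$ when $j=0$. By induction, $\mathcal S(D)$ has $|D|$ members, is monotone in $D$, and is closed under taking subsets. In particular $2^{|S|}\le|D|$ for each member $S$.

The corresponding monomials form a basis for the functions on $D$. Indeed, given $\varphi$, interpolate $\varphi(\cdot,1)-\varphi(\cdot,0)$ on $D_0\cap D_1$ by a polynomial $\psi$. Then $\varphi-x_j\psi$ is a function on $D_0\cup D_1$, and induction applies.

The algorithm first finds $F_\emptyset$. Suppose that it has found the marginal of $F$ on the first $j$ features, with support $D$. It finds $F_{S\cup\{j+1\}}$ for $S\in\mathcal S(D)$, in order of increasing size. Each lower moment needed in (5) is either available from the marginal or has just been found.

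These new moments are the inner products of a basis on $D$ with the function that counts the objects having a given prefix followed by $1$. Solving a linear system gives the next marginal. The algorithm stops with failure if a support ever has more than $M$ points.

The run without errors depends only on the population. It uses at most $4tM$ roundings for the two labels together, all with $2^s\le2M$. By (6), it is the actual run with probability at least $1-\alpha$ if

$$n\ge4(2M)^{2+\beta}\ln(8tM/\alpha). \tag{7}$$

## 4. Sample sizes for families of concepts

### 4.1. A determinant inequality

The estimation of $\sigma$ rests on the following lemma, which joins two lattices that need not be commensurable.

**Lemma 1.** *For $i=0,1$, let $A_i,B_i$ be positive definite forms on the span of $\Lambda_i$, with $\sigma(\Lambda_i,A_i)\ge1$ and $\sigma(\Lambda_i,B_i)\ge1$. Let $B$ be a positive semidefinite form on the direct sum of the spans, with restrictions $B_0,B_1$. Let $u_0,u_1,c,\lambda>0$ and*

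$$Q(f_0,f_1)=u_0A_0(f_0)+u_1A_1(f_1)+cB(f_0,f_1).$$

*Suppose that $e_i,\theta_i\ge0$ satisfy $\theta_0+\theta_1=1$ and $e_i+\theta_i\le1$, and that for all $y_0,y_1>0$*

$$u_i\ge\lambda\theta_i\qquad(i=0,1), \tag{8}$$

$$u_i+cy_i\ge\lambda y_i^{e_i}\qquad(i=0,1), \tag{9}$$

$$u_0u_1+c(u_1y_0+u_0y_1)\ge\lambda^2y_0^{e_0}y_1^{e_1}. \tag{10}$$

*Then $\sigma(\Lambda_0\oplus\Lambda_1,Q)\ge\lambda$.*

*Proof.* Let $W$ be a subgroup. We may assume that it contains all lattice points of its real span, since adding them cannot increase the determinant. Let $N_i=W\cap\Lambda_i$ have rank $r_i$, let $N=N_0\oplus N_1$, and let $W_i$ be the projection of $W$ to $\Lambda_i$.

The projections induce isomorphisms $W/N\cong W_i/N_i$. These groups are free, of rank $s$ say. Complete a basis of $N$ to a basis of $W$ by $s$ vectors. Their projections complete a basis of $N_i$ to a basis of $W_i$.

Let $\bar Q,\bar A_0,\bar A_1$ be the resulting $s\times s$ Schur complements, so that

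$$\det\nolimits_WQ=\det\nolimits_NQ\cdot\det\bar Q,\qquad \det\nolimits_{W_i}A_i=\det\nolimits_{N_i}A_i\cdot\det\bar A_i .$$

As forms, they are obtained by minimizing over translations in the spans of $N$, $N_0$ and $N_1$, respectively. Dropping $cB$ and using (8), we find $\bar Q\ge\lambda(\theta_0\bar A_0+\theta_1\bar A_1)$. Since $\ln\det$ is concave,

$$\det\bar Q\ge\lambda^s(\det\bar A_0)^{\theta_0}(\det\bar A_1)^{\theta_1}. \tag{11}$$

For the factor $\det_NQ$ we use Fiedler's inequality [7]: if two positive semidefinite matrices have eigenvalues $a_1\ge a_2\ge\cdots$ and $a'_1\ge a'_2\ge\cdots$, then the determinant of their sum is at least $\prod_j(a_j+a'_j)$.

Let $y_{i1}\ge\dots\ge y_{ir_i}>0$ be the eigenvalues of $B_i$ relative to $A_i$ on the span of $N_i$. Put $y_{ij}=0$ for $j>r_i$. Choose bases of the two spans that are orthonormal for $u_0A_0$ and $u_1A_1$. In these bases the matrix of $cB$ is $Y^{\mathsf T}Y$ for a square matrix $Y=(Y_0\,|\,Y_1)$. The nonzero eigenvalues of $Y_iY_i^{\mathsf T}$ are $cy_{ij}/u_i$, $j\le r_i$. Therefore

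$$\det(I+Y^{\mathsf T}Y)=\det(I+Y_0Y_0^{\mathsf T}+Y_1Y_1^{\mathsf T})\ge\prod_j\Big(1+\frac{cy_{0j}}{u_0}+\frac{cy_{1j}}{u_1}\Big).$$

Multiplying the left side by $\prod_iu_i^{r_i}\det_{N_i}A_i$ gives $\det_NQ$. On the right we apply (10) for $j\le\min(r_0,r_1)$, and (9) for the remaining $j\le\max(r_0,r_1)$. Since $\prod_{j\le r_i}y_{ij}=\det_{N_i}B_i/\det_{N_i}A_i$, we obtain

$$\det\nolimits_NQ\ge\lambda^{r_0+r_1}\prod_i(\det\nolimits_{N_i}A_i)^{1-e_i}(\det\nolimits_{N_i}B_i)^{e_i}.$$

Together with (11), this gives

$$\det\nolimits_WQ\ge\lambda^{\operatorname{rank}W}\prod_i(\det\nolimits_{W_i}A_i)^{\theta_i}(\det\nolimits_{N_i}A_i)^{1-e_i-\theta_i}(\det\nolimits_{N_i}B_i)^{e_i}.$$

Every determinant in the product is at least $1$, and every exponent is nonnegative. ∎

For $0<e_i<1$, the weighted inequality between the arithmetic and geometric means shows that (9) follows from

$$E_i:=(1-e_i)\ln\frac{u_i}{1-e_i}+e_i\ln\frac c{e_i}\ \ge\ \ln\lambda. \tag{12}$$

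### 4.2. The lattice of a deterministic class

**Lemma 2.** *Let $D\subset\Omega$ have $K\ge1$ points, and let $a(x)\ge1$ be real numbers. Let $\Lambda$ consist of the functions $f$ with $f(x)\in a(x)\mathbb Z$ on $D$ and $f=0$ elsewhere. Then*

$$\sigma(\Lambda,J_m)\ge K^{-\beta}\quad\text{for every strictly positive distribution }m, \tag{13}$$

$$\sigma(\Lambda,J_m)\ge(4/b)^t\quad\text{for the uniform distribution }m. \tag{14}$$

When $D=\Omega$, $a=1$ and $m$ is uniform, the lattice is a tensor power of a planar lattice. In that case (14) is a semistability statement of the kind studied by Bost and Chen [3]. For general $D$, $a$ and $m$ there is no tensor structure.

*Proof.* Both assertions are clear for $t=0$, and we use induction on $t$. Split $\Lambda=\Lambda_0\oplus\Lambda_1$ and $f=(f_0,f_1)$ according to the last feature, and let $K_i$ be the rank of $\Lambda_i$. Let $\rho_i$ be the probability that this feature equals $i$. On the other features, let $m_i$ be the conditional distribution and $m'$ the marginal distribution. From (1),

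$$J_m(f)=\frac\mu{\rho_0}J_{m_0}(f_0)+\frac\mu{\rho_1}J_{m_1}(f_1)+(1-\mu)J_{m'}(f_0+f_1). \tag{15}$$

We begin with (13). By monotonicity in $\mu$ we may assume $\mu\le1/4$, so that $2^{-\beta}=4\mu$. If $K_1=0$, then $J_m\ge\mu J_{m_0}+(1-\mu)J_{m'}$ on the span of $\Lambda_0$, and concavity of $\ln\det$ completes the step. The same holds if $K_0=0$.

Otherwise we apply Lemma 1 to $Q=K^\beta J_m$, with

$$A_i=K_i^\beta J_{m_i},\quad B=K^\beta J_{m'}(f_0+f_1),\quad u_i=\frac\mu{\rho_i}\Big(\frac K{K_i}\Big)^\beta,\quad c=1-\mu,\quad\lambda=1.$$

The conditions on $A_i$ and $B_i$ hold by induction. Moreover,

$$c\ge\tfrac34,\qquad u_i\ge1-c,\qquad u_0u_1\ge4^{1+\beta}\mu^2=\tfrac14 .$$

By symmetry assume $u_1\ge u_0$, whence $u_1\ge1/2$.

*Case (a): $u_1\ge1$.* Take $(\theta_0,\theta_1)=(0,1)$ and $(e_0,e_1)=(c,0)$. Conditions (8)–(10) follow from $u_1\ge1$ and

$$u_0+cy_0\ge1-c+cy_0\ge y_0^c.$$

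*Case (b): $u_1=1-v$ with $0<v\le1/2$.* Here $u_0\ge1/(4(1-v))\ge v$. Take

$$(\theta_0,\theta_1)=(v,1-v),\qquad(e_0,e_1)=\big(\tfrac34(1-v),\tfrac34v\big).$$

Then $e_i+\theta_i\le1$, and (8) holds. The left side of (10) is at least $\frac14+e_0y_0+e_1y_1$. This is at least $y_0^{e_0}y_1^{e_1}$, because $e_0+e_1=3/4$.

It remains to check (12). Using $(1+x)\ln(1+x)\le x+x^2/2$ for $x\ge0$, we get

$$E_0\ge-\ln(1-v)-\frac{1+3v}4\ln(1+3v)\ge v\Big(\frac14-\frac{5v}8+\frac{v^2}3\Big)\ge\frac v{48}.$$

Using $\ln x\ge1-1/x$, we get

$$E_1\ge-\frac{(1-e_1)v}{4(1-v)}+\frac{3v}4\ln\frac1v\ge v\Big(\frac34\ln2-\frac12\Big)>0 .$$

This proves (13).

For $\mu\le1/4$, assertion (14) follows from (13), since $K^{-\beta}\ge(4\mu)^t$. Let $\mu\ge1/4$. We may enlarge $D$ to $\Omega$, since this cannot increase $\sigma$. Put $\lambda=2\sqrt\mu=4/b$, divide (15) by $\lambda^{t-1}$, and apply Lemma 1 with

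$$u_i=2\mu,\qquad c=1-\mu,\qquad\theta_i=\tfrac12,\qquad e_i=\tfrac12(1-\mu).$$

Condition (8) is exactly $\mu\ge1/4$. The left side of (10) equals $\lambda^2(\mu+e_0y_0+e_1y_1)$, and $\mu+e_0+e_1=1$, so (10) holds. Finally, Bernoulli's inequality gives

$$\exp(2E_i)=4\Big(1-\frac{1-\mu}{1+\mu}\Big)^{1+\mu}\ge4\mu=\lambda^2,$$

which is (12). ∎

### 4.3. Arbitrary sets of unknown values

If $m\ge\tau$ on $\Omega_0$, then (13) gives $\sigma(\Lambda_m,J_{\tilde m})\ge\tau^2K^{-\beta}$. We now construct two concepts which show that the resulting bound (4) is nearly attained.

Let $\tau\le1/K$. Put $d=0$ if $\mu\ge1/4$, and $d=\lfloor\log_2K\rfloor$ otherwise. Let $\ell\ge0$ be the largest integer with $2^d(2\ell+1)\tau\le1$. The feature vectors are pairs $(x,v)\in\{0,1\}^d\times\{0,1\}^{2\ell+1}$, so $t\le1/\tau$.

Give mass $\tau$ to each pair in which $v$ is zero or one of the first $2\ell$ unit vectors. The first $\ell$ unit vectors carry the known label $+$, and the next $\ell$ carry the known label $-$. Any remaining mass goes to one further point with a known label. Let $\Omega_0$ consist of the $2^d\le K$ points $(x,0)$. On these points let $p$ be the parity of $x$, and let $p'=1-p$.

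The further point adds the same measure to $P_p$ and $P_{p'}$. This cannot increase their Hellinger distance, so we ignore it. The two laws differ only on examples in which all of $x$ is visible and no $1$ is visible in $v$.

Fix the erasures in $v$, and let $X_h$ count the erased coordinates among the $\ell$ that carry the label $h$. For each $x$ and $h$, the two conditional probabilities of such an example are $\mu^d\tau X_h$ and $\mu^d\tau(X_h+1)$. The variable $X_h$ is binomial with parameters $\ell$ and $1-\mu$, so

$$E\big(\sqrt{X_h+1}-\sqrt{X_h}\big)^2\le E\frac1{X_h+1}\le\frac1{(\ell+1)(1-\mu)}.$$

The maximality of $\ell$ gives $3(\ell+1)2^d\tau>1$. Consequently,

$$H^2(p,p')\le\frac{2(2\mu)^d\tau}{(\ell+1)(1-\mu)}\le\frac{6(4\mu)^d\tau^2}{1-\mu}\le\frac{6\tau^2}{(1-\mu)(K/2)^\beta}.$$

The total variation distance between samples of size $n$ is at most $\sqrt{nH^2}$. Identification at level $1/4$ requires it to be at least $1/2$. We have proved the following.

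**Theorem 2.** *Let $K\ge1$ and $0<\tau\le1/K$. Consider any $t$, any known distribution $m$, and any deterministic class on a set of at most $K$ points, each of mass at least $\tau$. Maximum likelihood identifies the class at level $\alpha$ whenever*

$$n\ge G(K,\alpha)\,\frac{K^\beta}{\tau^2}.$$

*For some such distribution and class, every algorithm that identifies the class at level $1/4$ needs*

$$n\ge\frac{1-\mu}{24}\,\frac{(K/2)^\beta}{\tau^2}.$$

For $K=M$ and $\tau=1/M$, all masses in the construction are multiples of $1/M$. It therefore describes two populations of $M$ objects with at most $M$ features, and constant features may be added freely. Combining this with (7), we obtain the next theorem.

**Theorem 3.** *An unknown population of $M$ equally likely labelled objects with $t\ge1$ features, where $M$ is known, can be identified at level $\alpha$ from*

$$n=\big\lceil4(2M)^{2+\beta}\ln(8tM/\alpha)\big\rceil$$

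*examples. The number of arithmetic operations is polynomial in $t$, $M$ and $n$. If $t\ge M$, every algorithm that identifies all such populations at level $1/4$ needs at least $\frac16(1-\mu)(M/2)^{2+\beta}$ examples.*

### 4.4. The whole cube

Suppose that $m\le\Gamma2^{-t}$ everywhere and that $m\ge\Gamma^{-1}2^{-t}$ on $\Omega_0$, where $\Gamma\ge1$. Then $J_{\tilde m}$ is at least $\Gamma^{-1}$ times the form of the uniform distribution. By (14),

$$\sigma(\Lambda_m,J_{\tilde m})\ge\Gamma^{-3}b^{-t}. \tag{16}$$

For the lower bound, let $m$ be uniform, $\Omega_0=\Omega$, and $\varepsilon=\delta=\alpha=1/4$.

*Case (a): $\mu\le1/4$.* No output is accurate both for the parity of all features and for its complement. Their example laws differ only on total vectors, so the two sample laws have total variation distance at most $n\mu^t$. Hence $n\ge\mu^{-t}/2=b^t/2$.

*Case (b): $\mu\ge1/4$.* We use Fano's inequality in the following form. Suppose that a uniform vector of $R$ signs is estimated from a sample, and that with probability $\nu$ at most $R/4$ signs are wrong. Then the mutual information between the vector and the sample satisfies

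$$I\ge\nu R/8-\ln2. \tag{17}$$

Indeed, an independent estimate succeeds with probability at most $e^{-R/8}$, and (17) follows by applying data processing to the event of success. We also use the fact that the relative entropy of a sign with mean $a$, with respect to a sign with mean $u$, is at most $(a-u)^2/(1-u^2)$.

Choose $g=2p-1$ uniformly from $\{-1,1\}^\Omega$, and write $g=\sum_S\hat g(S)\chi_S$. The observed vector $Z$ is independent of $g$, and its label has mean

$$\bar g(Z)=\sum_S\hat g(S)\chi_S(Z).$$

The variables $\chi_S(Z)$ are orthogonal, with second moments $\mu^{|S|}$.

Let $t\ge32$ and $j=t/2-\sqrt{t\ln t}$. Let $U$ be the list of coefficients $\hat g(S)$ with $|S|\le j$. By Hoeffding's inequality it has at most $2^t/t^2$ entries, and each entry has at most $2^t+1$ possible values. Its entropy is therefore at most $2^t/t$.

Let $u(Z)$ be the point of $[-\frac12,\frac12]$ nearest to $\sum_{|S|\le j}\hat g(S)\chi_S(Z)$. Treating $|\bar g|\le\frac12$ and $|\bar g|>\frac12$ separately, we find

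$$(\bar g-u)^2\le\Big(\sum_{|S|>j}\hat g(S)\chi_S(Z)\Big)^2+36\,\bar g^4 .$$

The first term on the right has mean at most $\mu^j$. If $Z$ has $s$ stars, then $\bar g(Z)$ is an average of $2^s$ independent signs, so its fourth moment is at most $3\cdot4^{-s}$. Since $\mu\ge1/4$,

$$E\bar g^4\le3\Big(\frac{1+3\mu}4\Big)^t\le3\mu^{t/2}\le3\mu^j.$$

Given $U$, compare the sample with one whose labels have means $u(Z)$. This bounds the conditional mutual information by $\frac43nE(\bar g-u)^2\le146\,n\mu^j$. Rounding a successful output gives at least three quarters of the signs of $g$. Thus (17) yields

$$\frac3{32}2^t-\ln2\le\frac{2^t}t+146\,n\mu^j,$$

and so $n\ge2^t\mu^{-j}/3000$.

The two cases, together with (4) and (16), give our last theorem.

**Theorem 4.** *Let $m$ be known, with $m\le\Gamma2^{-t}$ on $\Omega$ and $m\ge\Gamma^{-1}2^{-t}$ on $\Omega_0$. Maximum likelihood identifies any deterministic class on $\Omega_0$ at level $\alpha$ whenever*

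$$n\ge\Gamma^3G(2^t,\alpha)\,b^t,\qquad\text{where}\quad G(2^t,\alpha)=O\big(t^2+\ln(1/\alpha)\big).$$

*If $m$ is uniform, $\Omega_0=\Omega$ and $t\ge32$, every algorithm that learns the class with $\varepsilon=\delta=\alpha=1/4$ needs*

$$n\ge4^{-\sqrt{t\ln t}}\,b^t/3000 .$$

For comparison, we add the routine calculation for the class of all probabilistic concepts. Take $m$ uniform, $\mu$ fixed, $\alpha=1/4$, and $\varepsilon=\delta^2=1/(256t)$.

For an example $(Z,h)$ with $h=\pm1$, the variable $\mu^{-|S|}h\chi_S(Z)$ has mean $\hat g(S)$ and variance at most $\mu^{-|S|}$. The sample means, followed by truncation of $q$ to $[0,1]$, give $EL_2\le(1+1/\mu)^t/(4n)$. Since $L_1\le L_2/\delta^2$, a sample of size $O(t^2(1+1/\mu)^t)$ suffices.

Conversely, choose an integer $j$ such that $R=\binom tj$ satisfies $R\mu^{-j}\ge(1+1/\mu)^t/(t+1)$. Then $R\ge(1+\mu)^t/(t+1)$, so $R\to\infty$. For independent uniform signs $\xi_S$, put

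$$g=(8tR)^{-1/2}\sum_{|S|=j}\xi_S\chi_S .$$

By Hoeffding's inequality, $\max|g|\le1/2$ except with probability at most $2(2/e)^t$. Use $p=(1+g)/2$ when this holds, and $p=1/2$ otherwise. Comparison with fair labels gives $I\le n\mu^j/(8t)$.

A successful output has $L_2\le\delta^2+\varepsilon=1/(128t)$. By Parseval's identity, the coefficients of $2q-1$ then give all but at most $R/4$ of the signs $\xi_S$. Applying (17) with $\nu\ge1/2$, we get $n\ge(1+1/\mu)^t/8$ for large $t$.

At this accuracy, then, the base is $1+1/\mu$ for probabilistic concepts and $b$ for deterministic ones.

## 5. Examples of application

**Example 1.** Table 1 compares the bounds for four observation probabilities. The three middle columns give the base of the exponential in $t$ under the uniform distribution; the first of them refers to a learner that discards partial vectors. The last two columns give the exponent of $M$ for a finite population.

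| $\mu$ | Total vectors only | Fourier estimates | Theorem 4 | Rounding [12] | Theorem 3 |
|---|---|---|---|---|---|
| 1/2 | 4 | 3 | 2.83 | 2 | 2 |
| 1/3 | 6 | 4 | 3.46 | 4 | 2 |
| 1/4 | 8 | 5 | 4 | 6 | 2 |
| 1/8 | 16 | 9 | 8 | 14 | 3 |

*Table 1. Bases and exponents of the sample size*

For a register of $100$ objects with $20$ features, $\mu=1/4$ and $\alpha=0.05$, expression (7) gives about $2.03\cdot10^6$ examples. A total vector occurs only once in about $1.1\cdot10^{12}$ examples.

**Example 2.** In [1], uncertainty in the label arises from $k$ hidden features. Suppose that these are independent fair bits, independent also of the visible features. The unknown values of $p$ are then multiples of $2^{-k}$, and Section 3.1 applies with the lattice $2^{-k}\Lambda_m$. The upper bounds of Theorems 2 and 4 hold after multiplication by $4^k$. In particular, $o(t)$ hidden features of this kind leave the base $b$ unchanged.

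Our lower bounds also apply to learning under every distribution, as required in [1]. The upper bounds need the stated assumptions on $m$ or on the population. We do not know whether the base $b$ suffices for approximate learning under every distribution. Nor do we know whether, for $\mu>1/4$, it can be reached in time polynomial in $2^t$, since the algorithm of Section 3.1 searches the whole class.
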